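\documentclass{amsart}
\usepackage{amssymb,mathtools}

\newcommand{\re}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\dt}{\delta}
\newcommand{\E}{\mathcal{E}}
\newcommand{\jx}{\langle x\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Benign Loss Functions for All Finite Sets]{Benign Loss Functions of Dimension-Free Degree for All Finite Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how large the degree of a loss function must be if it is to have no spurious minimizers. Let $S\subseteq\re^n$ be any nonempty finite set defined by polynomial equations of degree at most $m$. We construct a sum-of-squares loss function for $S$, in the same variables and of degree at most $7m^2$, whose critical points outside $S$ are all strict saddles. The bound depends neither on $n$ nor on the number of points. For quadratic equations, degree $28$ suffices. If $S$ lies in a hyperplane, the minimum degree of a loss function suffices. In general it does not: for some sets, every loss function of minimum degree has exponentially many spurious minimizers, and for others the degree must grow by a constant factor.
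\end{abstract}

\maketitle

\section{Introduction}

A \emph{loss function} for a nonempty set $S\subseteq\re^n$ is a nonnegative polynomial $f$ in $x=(x_1,\ldots,x_n)$ whose zero set is $S$. A local minimizer of $f$ outside $S$ is called \emph{spurious}. Nie and Zhong \cite{NZ} asked for loss functions of finite sets that have low degree and no spurious minimizers. This paper is about the relation between the two requirements. If $S$ has a loss function of low degree, does it also have one of low degree without spurious minimizers? Can the minimum degree be kept?

Suppose $S$ has $k$ points and is given as
\begin{equation}\label{eq:S}
S=\{x\in\re^n:\ p_1(x)=\cdots=p_r(x)=0\},\qquad \deg(p_i)\le m .
\end{equation}
The sum-of-squares (SOS) polynomial $\|p\|^2=p_1^2+\cdots+p_r^2$ is a loss function of degree at most $2m$, but it may have many spurious minimizers. At the other extreme, choose coordinates such that $x_1$ takes distinct values $a_1,\ldots,a_k$ on $S$, and interpolate $x_j=\phi_j(x_1)$ on $S$. Then
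\[
\prod_{i=1}^k(x_1-a_i)^2+\sum_{j=2}^n\big(x_j-\phi_j(x_1)\big)^2
\]
has no spurious minimizers, but its degree is $2k$. The gap between the two degrees can be very large. For instance, quadratic equations can have $2^n$ solutions, and they can encode the maximum cuts of any graph.

Sontag \cite{Sontag} used the above change of coordinates to show, for $n\ge2$, that every finite set is the set of local minimizers of a polynomial with no other critical points. His degree also grows with $k$. For generic $S$, SOS loss functions of minimum degree are given in \cite{NZ}. That paper also gives a quartic without spurious minimizers for the vertices of a simplex. For $k>n+1$, it excludes spurious minimizers only after $S$ is lifted to $\re^{k-1}$. Spurious minimizers of a general loss can be removed by adding variables \cite{KK,LSLS,SDK}; as explained in \cite{SDK}, these constructions move them to infinity. The effect of lifts on landscapes is studied in \cite{LKB}. For special families of polynomial problems without spurious minimizers, see \cite{BSVZ,Las20,Las26,LYP}. We know of no earlier degree bound for the sets \eqref{eq:S} that depends on $m$ alone, even for $m=2$.

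\subsection*{Contributions}

We call a nonnegative polynomial $f$ \emph{benign} if
\[
\nabla f(x)=0,\quad \nabla^2f(x)\succeq0\qquad\Longrightarrow\qquad f(x)=0 .
\]
A benign loss function has no spurious minimizers. Moreover, all its other critical points are strict saddles, i.e., the Hessian has a negative eigenvalue there. Standard first order methods avoid such points from almost every starting point \cite{Lee}.

The main results are the following.
\begin{itemize}
\item Every nonempty finite set \eqref{eq:S} has a benign SOS loss function of degree at most
\[
\min\big\{7m^2,\ 12\,n\,m^{n/(n-1)}\big\}\qquad(n\ge2).
\]
No genericity is assumed and no variable is added. The function is coercive whenever $\|p\|^2$ is. The bound $7m^2$ holds for all real algebraic sets of codimension at least two (Theorem~\ref{thm:main}).

\item If $S$ lies in a hyperplane and has a loss function of degree $d$, then it has a benign one of degree at most $d$ (Theorem~\ref{thm:hyper}).

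\item In general, the minimum degree cannot be kept. There are quadratic systems for which every quartic loss function has at least $3^{(n-3)/2}$ spurious minimizers (Theorem~\ref{thm:quartic}). There are planar sets, of arbitrarily high degree, for which the degree must grow by a constant factor (Theorem~\ref{thm:factor}).
\end{itemize}

Section~\ref{sec:pre} has two lemmas on families of polynomials. Section~\ref{sec:class} constructs benign loss functions from a cone containing $S$. The upper bounds are proved in Section~\ref{sec:deg} and the lower bounds in Section~\ref{sec:low}.

\section{Preliminaries}\label{sec:pre}

\subsection*{Notation}
We write $[j]=\{1,\ldots,j\}$ and $\jx=(1+\|x\|^2)^{1/2}$, where $\|\cdot\|$ is the Euclidean norm. The real zero set of a polynomial or a tuple $p$ is $V(p)$. A \emph{form} is a homogeneous polynomial. The Euler operator is $\E=x^T\nabla$, so $\E h=\ell h$ for a form $h$ of degree $\ell$. A function is \emph{coercive} if its sublevel sets are bounded. A \emph{second order point} of $f$ is a point where $\nabla f=0$ and $\nabla^2f\succeq0$. Gradients and Hessians are taken in $x$. A dot denotes differentiation along a path. In arguments about a path, $c$ and $C$ are positive constants that do not depend on the point of the path.

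\subsection*{Paths of second order points}
We use the following standard facts (see \cite{BCR,vdD}). If a semialgebraic set $Y\subseteq\re^n\times\re$ has points $(x,t)$ with $t>0$ arbitrarily small, then there is a semialgebraic $C^1$ path $x(t)$, $0<t\le t_1$, with $(x(t),t)\in Y$. As $t\to0$, such a path either converges or satisfies $\|x(t)\|\to\infty$. A semialgebraic map does not raise the dimension of a set, and it preserves the dimension if its fibers are finite.

Let $F_t(x)$ be a polynomial in $(x,t)$ that is nonnegative for $t\ge0$. A \emph{bad path} for $F_t$ is a semialgebraic $C^1$ path $x(t)$, $0<t\le t_1$, such that $x(t)$ is a second order point of $F_t$ and $F_t(x(t))>0$.

\begin{lem}\label{lem:path}
If $F_t$ has no bad path, then $F_t$ is benign for all sufficiently small $t>0$. A bounded bad path converges, as $t\to0$, to a second order point of $F_0$. Along any bad path, both $\Phi=F_t$ and $\Phi=\log F_t$ satisfy
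\begin{equation}\label{eq:path}
(\nabla^2\Phi)\,\dot x=-\nabla\partial_t\Phi,\qquad \dot x^T\nabla\partial_t\Phi\le0 .
\end{equation}
\end{lem}
\begin{proof}
The pairs $(x,t)$ such that $x$ is a second order point of $F_t$ with $F_t(x)>0$ form a semialgebraic set. This gives the first claim. The second follows by continuity. For both choices of $\Phi$, we have $\nabla\Phi=0$ and $\nabla^2\Phi\succeq0$ along the path. Differentiating $\nabla\Phi=0$ in $t$ gives the equation in \eqref{eq:path}. Multiplying it by $\dot x^T$ gives the inequality.
\end{proof}

The next lemma is a local version of the classical monotonicity of penalty methods \cite{FM}.

\begin{lem}\label{lem:mono}
Let $A,B$ be nonnegative polynomials and let $x(t)$ be a bad path for $A+tB$.
\begin{enumerate}
\item[(i)] For all $t\le t_1$, we have $A(x(t))\le A(x(t_1))$ and $B(x(t))\ge B(x(t_1))$.
\item[(ii)] If $A$ is benign and the path is bounded, then its limit lies in $V(A)$ and $A(x(t))=o(t)$.
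\end{enumerate}
\end{lem}
\begin{proof}
Put $a(t)=A(x(t))$ and $b(t)=B(x(t))$. By \eqref{eq:path}, $\dot b\le0$. Since $\nabla A+t\nabla B=0$, we get $\dot a=-t\dot b\ge0$. This proves (i). In (ii), the limit $x^*$ is a second order point of $A$, so $A(x^*)=0$. Hence
\[
a(t)=-\int_0^t s\,\dot b(s)\,ds\le t\big(B(x^*)-b(t)\big)=o(t).\qedhere
\]
\end{proof}

\section{A class of benign loss functions}\label{sec:class}

In this section, $S$ need not be finite or bounded. Let $g$ be any loss function for $S$, of degree $d\ge2$. After a translation, assume $0\in S$. Suppose $h$ is a nonzero form of degree $\ell\ge1$ that vanishes on $S$. For $a\in\re^n$, denote
\[
H=h^2,\qquad N=\|x\|^{2\ell},\qquad \rho=\jx^{2d+2},\qquad g_a=(1+\|x-a\|^2)\,g .
\]
For positive scalars $\tau,\dt,\eps,\eta$, consider
\begin{equation}\label{eq:f}
\boxed{\ f=(\rho H+\tau g_a)\,(H-\dt N)^2+\eps H+\eta g .\ }
\end{equation}

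The idea is as follows. A form has no critical points outside its zero set. So the dominant term $\rho H^3$ confines local minimizers to a thin neighborhood of the cone $V(h)$. The factor $(H-\dt N)^2$ turns $V(h)\setminus S$ into a ridge, with a valley beside it along the cone $H=\dt N$. This valley is a union of rays. The term $\eps H$ slopes each of them down to the origin, which is a point of $S$. The vector $a$ only serves to remove critical points from the ridge.

\begin{lem}\label{lem:tilt}
For all $a$ outside a semialgebraic set of dimension less than $n$,
\begin{equation}\label{eq:tilt}
\nabla(g_aN^2)(x)\ne0\qquad\text{for all } x\in V(h)\setminus S .
\end{equation}
\end{lem}
\begin{proof}
For $x\notin S$, we have $gN^2>0$. The equation $\nabla(g_aN^2)(x)=0$ then reads
\[
\frac{2(a-x)}{1+\|a-x\|^2}=\nabla\log(gN^2)(x).
\]
For each $x$, it has at most two solutions $a$. So the solutions $(x,a)$ with $x\in V(h)\setminus S$ form a semialgebraic set of dimension at most $\dim V(h)\le n-1$. The same bound holds for its projection to $a$.
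\end{proof}

\begin{theorem}\label{thm:class}
Let $a$ satisfy \eqref{eq:tilt}. Choose $\tau,\dt,\eps,\eta>0$ in this order, each sufficiently small in terms of the earlier choices. Then $f$ in \eqref{eq:f} is a benign loss function for $S$, of degree at most $2d+6\ell+2$. It satisfies $f\ge\eta g$, and it is SOS if $g$ is SOS.
\end{theorem}
\begin{proof}
Since $g$ and $H$ vanish on $S$, all claims are clear from \eqref{eq:f}, except that $f$ is benign. Put
\[
G=\rho H+\tau g_a,\qquad f_1=GH^2,\qquad f_2=G\,(H-\dt N)^2,\qquad f_3=f_2+\eps H .
\]
We show in turn that $f_1,f_2,f_3$ and $f=f_3+\eta g$ are benign. In each step, one parameter tends to zero and the earlier ones are fixed. By Lemma~\ref{lem:path}, it suffices to derive a contradiction from a bad path.

Since $\nabla H=0$ on $V(h)$, the condition \eqref{eq:tilt} gives
\begin{equation}\label{eq:ridge}
\nabla f_2=\nabla f_3=\tau\dt^2\,\nabla(g_aN^2)\ne0\qquad\text{on } V(h)\setminus S .
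\end{equation}

\smallskip\noindent
\emph{Step 1: $f_1=\rho H^3+\tau g_aH^2$ is benign for small $\tau$.}
On a bad path $x(\tau)$, we have $H>0$. So $x(\tau)\notin S$ and $g_aH^2>0$. By Lemma~\ref{lem:mono}(i), $g_aH^2\ge c$. Since $g_a\le C\jx^{d+2}$, it follows that
\begin{equation}\label{eq:Hlow}
H\ge c\,\jx^{-(d+2)/2}
\end{equation}
along the path. The equation $\E f_1=0$, divided by $H^2$, is
\[
H\,(6\ell\rho+\E\rho)=-\tau\,(\E g_a+4\ell g_a).
\]
As $\E\rho\ge0$, this implies $\rho H\le C\tau\jx^{d+2}$. Together with \eqref{eq:Hlow}, we get
\[
1\le\jx^{d/2-1}\le C\tau ,
\]
which is false for small $\tau$.

\smallskip\noindent
\emph{Step 2: $f_2$ is benign for small $\dt$.}
A bad path $x(\dt)$ avoids $S$. By \eqref{eq:ridge}, it avoids $V(h)$. On $\re^n\setminus\{0\}$, define
\[
s=H/N,\qquad W=GN^2 .
\]
The function $s$ is bounded, because it is homogeneous of degree zero. We have $f_2=W(s-\dt)^2$, so $s\ne\dt$ on the path. For $\Phi=\log W+2\log|s-\dt|$,
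\[
\nabla\partial_\dt\Phi=\frac{2\,\nabla s}{(s-\dt)^2}.
\]
Thus \eqref{eq:path} gives $\dot s\le0$, and $s\ge s_1$ on the path for a constant $s_1>0$. For $\dt\le s_1/2$, the equation $\nabla\Phi=0$ implies
\[
\Big|\frac{d}{d\dt}\log W(x(\dt))\Big|=\frac{2|\dot s|}{s-\dt}\le\frac{4}{s_1}|\dot s| .
\]
The right side is integrable near $\dt=0$, since $s$ is monotone and bounded. Hence $c\le W\le C$ as $\dt\to0$. Now $W\ge HN^2\ge s_1\|x\|^{6\ell}$, so the path is bounded. By Lemma~\ref{lem:path}, its limit $x^*$ is a second order point of $f_1$. But $f_1=Ws^2$, so $f_1(x^*)>0$. This contradicts Step~1.

\smallskip\noindent
\emph{Step 3: $f_3=f_2+\eps H$ is benign for small $\eps$.}
On a bad path $x(\eps)$, we again have $H>0$ by \eqref{eq:ridge}. Lemma~\ref{lem:mono}(i) gives $G\ge H\ge c$. The equation $\E f_3=0$ is
\begin{equation}\label{eq:rad}
\Big(\frac{\E G}{G}+4\ell\Big)f_2+2\ell\eps H=0 .
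\end{equation}
It forces $\E G<0$. On the other hand,
\[
\E G\ge2\ell\rho H+\tau\,\E g_a\ge c\,\jx^{2d+2}-C\jx^{d+2}.
\]
So the path is bounded, and $\E G/G$ is bounded on it. By Step~2 and Lemma~\ref{lem:mono}(ii), $f_2=o(\eps)$ along the path. Then \eqref{eq:rad} gives $H\to0$, a contradiction.

\smallskip\noindent
\emph{Step 4: $f=f_3+\eta g$ is benign for small $\eta$.}
Note that $V(f_3)=S$. Indeed, $f_3=0$ means $H=0$ and $g_aN^2=0$, and we have $0\in S$. On a bad path, $g>0$. By Lemma~\ref{lem:mono}(i), $g\ge c$ and $f_3\le C$. Since
\[
f_3\ge\tau c\,(H-\dt N)^2+\eps H ,
\]
both $H$ and $N$ are bounded, and so is the path. By Step~3 and Lemma~\ref{lem:mono}(ii), its limit lies in $S$. This contradicts $g\ge c$.
\end{proof}

The inequality $f\ge\eta g$ shows that $f$ is coercive if $g$ is. It also gives $\nabla^2f(u)\succeq\eta\nabla^2g(u)$ for $u\in S$, so nondegenerate minimizers stay nondegenerate.

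\section{Degree bounds}\label{sec:deg}

\subsection{General sets}
To apply Theorem~\ref{thm:class}, we need a form of low degree that vanishes on $S$.

\begin{lem}\label{lem:cone}
Let $n,m\ge2$. Let $S$ be as in \eqref{eq:S}, with $0\in S$ and $\dim S\le n-2$.
\begin{enumerate}
\item[(i)] Some nonzero form of degree at most $m^2-1$ vanishes on $S$.
\item[(ii)] If $S$ is finite, some nonzero form of degree at most $2(n-1)m^{n/(n-1)}$ vanishes on $S$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Let $I_m$ be the space of real polynomials of degree at most $m$ that vanish on $S$. Their common zero set is $S$. Choose a nonzero $P\in I_m$ of least degree, and let $\pi$ be an irreducible factor of $P$.

We claim that $\pi$ does not divide every member of $I_m$. Otherwise $V(\pi)\subseteq S$, so $\dim V(\pi)\le n-2$. By the implicit function theorem, $\nabla\pi=0$ on $V(\pi)$. Choose $i$ with $\partial_i\pi\not\equiv0$. Then $(\partial_i\pi)P/\pi$ is a nonzero member of $I_m$ of lower degree than $P$, a contradiction.

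A real vector space is not a finite union of proper subspaces. So some $Q\in I_m$ is coprime to $P$. If $P$ or $Q$ is a form, we are done. Otherwise, let $\alpha,\beta\ge1$ be their orders of vanishing at $0$, and let $\alpha+\mu$, $\beta+\nu$ be their degrees. Their homogenizations $\tilde P,\tilde Q\in\re[x_0,x]$ are coprime and have degrees $\mu,\nu\ge1$ in $x_0$. The resultant $h=\operatorname{Res}_{x_0}(\tilde P,\tilde Q)\in\re[x]$ is therefore nonzero and lies in the ideal generated by $\tilde P,\tilde Q$ (see \cite[Chapter~3]{CLO}). Setting $x_0=1$ shows that $h$ vanishes on $S$.

The coefficient of $x_0^{\mu-i}$ in $\tilde P$ is a form of degree $\alpha+i$, and similarly for $\tilde Q$. The resultant is homogeneous of degrees $\nu$ and $\mu$ in the two sets of coefficients, and the indices $i$ in each of its terms sum to $\mu\nu$. So $h$ is a form of degree
\[
\alpha\nu+\beta\mu+\mu\nu=\deg(P)\deg(Q)-\alpha\beta\le m^2-1 .
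\]

(ii) Milnor's theorem \cite{Milnor} bounds the sum of the Betti numbers of the set \eqref{eq:S} by $m(2m-1)^{n-1}$. So $k=|S|$ obeys this bound. For $\ell=\lfloor(n-1)k^{1/(n-1)}\rfloor$, the space of forms of degree $\ell$ has dimension
\[
\binom{n-1+\ell}{n-1}\ge\Big(\frac{n-1+\ell}{n-1}\Big)^{n-1}>k .
\]
Hence a nonzero one vanishes on $S$, and $\ell\le2(n-1)m^{n/(n-1)}$.
\end{proof}

The following is our main result.

\begin{theorem}\label{thm:main}
Let $n,m\ge2$. Let $S$ be a nonempty set as in \eqref{eq:S} that is finite or, more generally, has dimension at most $n-2$. Then $S$ has a benign SOS loss function $f$ such that
\[
\deg(f)\le7m^2\qquad\text{and}\qquad f\ge\eta\|p\|^2\ \text{ for some }\eta>0 .
\]
If $S$ is finite, one can also require $\deg(f)\le12\,n\,m^{n/(n-1)}$.
\end{theorem}
\begin{proof}
Translate a point of $S$ to the origin. Apply Theorem~\ref{thm:class} with $g=\|p\|^2$ and with a nonzero form $h$ of least degree $\ell$ that vanishes on $S$. Then $\deg(f)\le4m+6\ell+2$. By Lemma~\ref{lem:cone}(i), this is at most $6m^2+4m-4\le7m^2$. For finite $S$, Lemma~\ref{lem:cone}(ii) gives the other bound.
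\end{proof}

The omitted cases are easy. For $m=1$, the function $\|p\|^2$ is convex. For $n=1$, the polynomial $\prod_{u\in S}(x-u)^2$ has degree at most $2m$. It is benign, because its logarithm has negative second derivative outside $S$.

\begin{cor}\label{cor:argmin}
Let $n\ge2$, and let $g$ be a polynomial of degree $d$ whose set $S$ of global minimizers is finite and nonempty. Then $S$ has a benign SOS loss function $f$ of degree at most $7d^2$. It is coercive if $g$ is, and $\nabla^2f(u)\succ0$ at each $u\in S$ where $\nabla^2g(u)\succ0$.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:main} to the tuple $p=(g-\min g,\ \partial_1g,\ldots,\partial_ng)$.
\end{proof}

\begin{example}\label{ex:28}
i) Every nonempty finite set defined by quadratic equations has a benign SOS loss function of degree at most $28$. For instance, consider a graph on $[n]$ with edge set $E$ and maximum cut value $\gamma$. The equations
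\[
x_i^2=x_i\quad(i\in[n]),\qquad \sum_{\{i,j\}\in E}(x_i-x_j)^2=\gamma
\]
define its maximum cuts. So for every graph, the maximum cuts are exactly the local minimizers of a coercive SOS polynomial on $\re^n$ of degree at most $28$.

\noindent
ii) Let $S\subseteq\{0,1\}^n$ be as in \eqref{eq:S}. After replacing some $x_i$ by $1-x_i$, we have $0\in S$. The form $h=x_1x_2(x_1-x_2)$ vanishes on $S$, so degree $4m+20$ suffices. If $m$ is the least possible in \eqref{eq:S}, this is optimal up to a constant factor, because a loss function is itself a defining equation.
\end{example}

\subsection{Sets in a hyperplane}
When one coordinate is free, the degree need not be raised at all.

\begin{theorem}\label{thm:hyper}
Let $n\ge2$. Suppose $S$ lies in an affine hyperplane and has a loss function $g$ of degree $d$. Then $S$ has a benign loss function of degree at most $d$. It is SOS if $g$ is SOS, and coercive if $g$ is coercive.
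\end{theorem}
\begin{proof}
The degree $d$ is even. If $d=2$, then $g$ is convex, hence benign. Let $d\ge4$. Choose affine coordinates $x=(y,z)\in\re^{n-1}\times\re$ such that $S\subseteq\{z=1\}$ and $(0,1)\in S$. Define
\[
P=z^d g(y/z,1),\qquad B=(1-z)^2\|y\|^2,\qquad F=P+tB,\qquad f=F+\eta(1-z)^2 .
\]
Here $P$ is nonnegative and homogeneous of degree $d$, with $P(0,z)=0$. It is SOS if $g$ is. For $t,\eta>0$, the polynomial $f$ is a loss function for $S$ of degree at most $d$. Suppose $g$ is coercive. On a sublevel set of $f$, the coordinate $z$ is bounded. So is $y$, by the term $tB$ if $|1-z|\ge1/2$, and by the term $P$ otherwise. Thus $f$ is coercive.

\smallskip\noindent
\emph{Step 1: $F$ is benign for small $t$.}
Consider a bad path. If $B=0$ at one of its points, then $\nabla B=0$ and $\nabla P=0$ there, so $P=0$ and $F=0$. Hence $B>0$ on the path. The function
\[
\phi(\lambda)=F(\lambda x)=\lambda^dP+t\|y\|^2\lambda^2(1-\lambda z)^2
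\]
has $\phi'(1)=0$, that is,
\begin{equation}\label{eq:P}
d\,P=-t\,\E B=2t\|y\|^2(1-z)(2z-1).
\end{equation}
So $1/2\le z<1$. With $M=\nabla^2F\succeq0$, the equation \eqref{eq:P} gives
\[
x^TMx=\phi''(1)=2t\|y\|^2\psi,\qquad \psi\coloneqq(d-1)(1-z)(2z-1)+1-6z+6z^2 .
\]
Thus $\psi\ge0$ on the path. Since $\psi=-1/2$ at $z=1/2$, we get $\kappa\coloneqq2(2z-1)^2\ge c$. By \eqref{eq:path}, $M\dot x=-\nabla B$, so $x^TM\dot x=-\E B$ and $\dot x^TM\dot x=-\dot B$. The inequality $(x^TM\dot x)^2\le(x^TMx)(\dot x^TM\dot x)$ becomes
\[
\kappa B\le-t\dot B\,\psi .
\]
In particular, $\psi>0$.

Let $\theta=tB/F\in(0,1]$. By \eqref{eq:P} and the identity $\kappa+d(1-z)(2z-1)=\psi+z$, we have $1-\theta=\kappa/(\psi+z)$. The total derivative of $F$ along the path is $B$. Therefore
\[
\frac{t\dot\theta}{\theta}=1-\theta+\frac{t\dot B}{B}\le\frac{\kappa}{\psi+z}-\frac{\kappa}{\psi}=-\frac{\kappa z}{\psi(\psi+z)}\le-c .
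\]
So $\theta\to\infty$ as $t\to0$, which is impossible.

\smallskip\noindent
\emph{Step 2: $f$ is benign for small $\eta$.}
Consider a bad path. If $z=1$ at one of its points, then $\nabla P=\nabla f=0$ there, so $f=P=0$. Hence $z\ne1$. Lemma~\ref{lem:mono}(i) gives $(1-z)^2\ge c$ and $F\le C$. So $\|y\|^2\le CF$ is bounded. Also $z\in[0,1]$, because otherwise
\[
\E f=d\,P+2t\|y\|^2(1-z)(1-2z)+2\eta z(z-1)>0 .
\]
By Lemma~\ref{lem:mono}(ii), $F=o(\eta)$, so $\|y\|^2=o(\eta)$. Since $F\ge0$ vanishes on the line $y=0$, each of its monomials has degree at least two in $y$. Hence $\partial_zF=o(\eta)$. But $\partial_zf=0$ means $\partial_zF=2\eta(1-z)$, a contradiction.
\end{proof}

Let $g$ be a loss function of degree $d\ge2$ for an arbitrary set $S\subseteq\re^n$, possibly a hypersurface. Applied to $g+x_{n+1}^2$, the theorem gives a benign loss function for $S\times\{0\}$. So one additional variable removes all spurious minimizers without raising the degree. Unlike in \cite{KK,LSLS,SDK}, coercivity is kept. In exchange, one global minimizer must be known.

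\section{Sets with unavoidable spurious minimizers}\label{sec:low}

We now show that Theorem~\ref{thm:hyper} fails without the hyperplane. Both constructions use equations that have nonreal solutions very close to $\re^n$. A loss function of low degree for the real solutions must also vanish at the nonreal ones. This is an instance of the Cayley--Bacharach phenomenon \cite{EGH}, and we verify it directly. We use two standard counts. A polynomial of degree at most $4$ that is nonzero at some point of $\{0,1\}^s$ is nonzero at $2^{s-4}$ or more of these points \cite{AF}. A nonzero bivariate polynomial of degree at most $\ell$ has at most $\ell j$ zeros in $[j]^2$ \cite{Schwartz}.

\subsection{Quartic loss functions}
In the $n=2r+1$ variables $(x_1,\ldots,x_{2r},z)$, let
\[
\sigma(x)=\sum_{i=1}^r x_{2i-1}x_{2i},\qquad q_0=z^2-\sigma(x)+\eps,\qquad q_i=x_i^2-x_i\quad(i\in[2r]).
\]
Put $q=(q_0,\ldots,q_{2r})$. The finite set $S_\eps=V(q)$ has the quartic loss function $\|q\|^2$. By Example~\ref{ex:28}, it has a benign one of degree at most $28$.

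\begin{theorem}\label{thm:quartic}
Let $r\ge10$. For all sufficiently small $\eps>0$, every loss function for $S_\eps$ of degree at most $4$ has at least $3^{r-1}$ spurious minimizers.
\end{theorem}
\begin{proof}
Let $0<\eps<1$ and $T=\{w\in\{0,1\}^{2r}:\sigma(w)=0\}$. The set $S_\eps$ has two points above each vertex outside $T$, and none above $T$. Since $|T|=3^r<2^{2r-4}$, a polynomial in $x$ of degree at most $4$ that vanishes at all vertices outside $T$ vanishes at all vertices.

Let $f$ be a loss function of degree at most $4$, and let $\lambda$ be its coefficient of $z^4$. For a vertex $w\notin T$, both roots of $q_0(w,\cdot)$ are multiple roots of $f(w,\cdot)$. So $f(w,\cdot)=\lambda q_0(w,\cdot)^2$. Applying the above to the coefficients in $z$, we see that $f-\lambda q_0^2$ vanishes on $\{0,1\}^{2r}\times\re$. Reducing each $x_i^2$ to $x_i$ gives
\[
f=\lambda q_0^2+\sum_{i=1}^{2r}u_iq_i,\qquad\deg(u_i)\le2 .
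\]
On $S_\eps$, we have $0=\partial f/\partial x_i=(2x_i-1)u_i$, so $u_i$ vanishes there. The same argument, with simple roots, shows that $u_i$ is a linear combination of $q_0,\ldots,q_{2r}$. Hence $f=q^TAq$ for a constant symmetric matrix $A$. Near a point of $S_\eps$, the map $q$ is a diffeomorphism and $f$ has an isolated zero. So $A\succ0$.

Suppose the theorem fails. Then there are $\eps_\nu\to0$ and loss functions $f_\nu=q^TA_\nu q$ for $S_{\eps_\nu}$ with fewer than $3^{r-1}$ spurious minimizers. Scale $A_\nu$ to have smallest eigenvalue $1$, with unit eigenvector $v^\nu$. We may assume $v^\nu\to v$. For $w\in T$, let
\[
\kappa(w)=v_0-\sum_{i=1}^r(v_{2i-1}w_{2i}+v_{2i}w_{2i-1}).
\]
Then $\kappa\ne0$ at $3^{r-1}$ or more points of $T$. This is clear if only $v_0$ is nonzero. If $(v_{2i-1},v_{2i})\ne0$, then $\kappa$ is nonconstant on each of the $3^{r-1}$ triples in $T$ obtained by varying the $i$th pair of coordinates.

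Fix $w\in T$ with $\kappa(w)\ne0$. For small $|t|$, let $x^\nu(t)$ be the solution near $w$ of the equations $q_i=tv^\nu_i$ $(i\in[2r])$. Its $i$th entry is $w_i+(2w_i-1)v_i^\nu t+O(t^2)$. So the functions
\[
tv_0^\nu+\sigma(x^\nu(t))-\eps_\nu
\]
converge, uniformly near $t=0$, to a function of the form $\kappa(w)t+O(t^2)$. Hence they have zeros $t_\nu\to0$. At the point $(x^\nu(t_\nu),0)$, we have $q=t_\nu v^\nu$ and $f_\nu=t_\nu^2\to0$. These points tend to $(w,0)$.

Let $U$ be the closed ball of radius $1/4$ centered at $(w,0)$. For $\eps=0$, the center is the only zero of $q$ in $U$. So $f_\nu\ge\|q\|^2$ stays bounded away from zero on $\partial U$ for large $\nu$. Thus $f_\nu$ has a local minimizer in the interior of $U$. These balls are disjoint and do not meet $S_{\eps_\nu}$. This gives $3^{r-1}$ spurious minimizers, a contradiction.
\end{proof}

\subsection{Loss functions of higher degree}
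The necessary increase of the degree is not bounded by an additive constant.

\begin{theorem}\label{thm:factor}
For every integer $L\ge1$, there is a finite set $S\subseteq\re^2$ with an SOS loss function of degree $44L$, such that every loss function for $S$ of degree at most $45L$ has at least $4L^2$ spurious minimizers.
\end{theorem}
\begin{proof}
We use scalar variables $x,y$. Let $j=4L$, $m=22L$ and
\[
\beta(y)=\prod_{i=1}^j(y-i)^2\prod_{i=1}^{m-2j}(y+i),\qquad \gamma(x)=x\prod_{i=1}^j(x-i)^2 .
\]
There is $t_0>0$ such that, for $0<t<t_0$, the polynomial $\beta-t$ has $m$ distinct real roots, while $\beta+t$ has exactly $m-2j=14L$ real roots, all simple and negative. Choose distinct negative numbers $a_1,\ldots,a_{m-j}$ with $-t_0<\gamma(a_i)<0$. For $0<\eps<\min_i|\gamma(a_i)|$, define
\[
p=\prod_{i=1}^j(x-i)\prod_{i=1}^{m-j}(x-a_i),\qquad q_\eps=\beta(y)+\gamma(x)+\eps,\qquad S_\eps=V(p,q_\eps).
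\]
The set $S_\eps$ has $m$ points on each line $x=a_i$ and $14L$ points on each line $x=i$. It does not meet the positive quadrant. The loss function $p^2+q_\eps^2$ has degree $44L$. We show that $S=S_\eps$ works for small $\eps$.

Let $f$ be a loss function for $S_\eps$ of degree at most $2m+L$. We first claim that
\begin{equation}\label{eq:ABC}
f=Ap^2+2Bpq_\eps+Cq_\eps^2
\end{equation}
for polynomials $A,B,C$ of degree at most $L$. The polynomial $q_\eps$ has total degree $m$ and is monic of degree $m$ in $y$. Division in $y$ gives $f=Cq_\eps^2+R$, where $\deg(C)\le L$, $\deg(R)\le2m+L$ and $\deg_y(R)<2m$. Both $R$ and $\nabla R$ vanish on $S_\eps$. On each line $x=a_i$, the polynomial $R$ has $m$ multiple roots, so it vanishes identically. The quotient $R/\prod_i(x-a_i)$ has degree at most $27L$. It has $14L$ multiple roots on each line $x=i$, so it vanishes on these lines. Hence $R=pu$ with $\deg(u)\le m+L$.

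Since $\partial_xR=p'u$ on $S_\eps$, the polynomial $u$ vanishes on $S_\eps$. Divide again to get $u=2Bq_\eps+R_1$, where $\deg(B)\le L$, $\deg(R_1)\le m+L$ and $\deg_y(R_1)<m$. Then $R_1$ vanishes on the lines $x=a_i$. The quotient $R_1/\prod_i(x-a_i)$ has degree at most $5L<14L$, so it vanishes on the lines $x=i$. Thus $R_1=Ap$ with $\deg(A)\le L$, which proves \eqref{eq:ABC}.

Suppose there are $\eps_\nu\to0$ and loss functions $f_\nu$ as in \eqref{eq:ABC} with fewer than $4L^2$ spurious minimizers. After scaling and passing to a subsequence, $(A_\nu,B_\nu,C_\nu)$ converges to $(A_0,B_0,C_0)\ne0$. Then $f_\nu$ converges to
\[
f_0=A_0p^2+2B_0pq_0+C_0q_0^2\ge0,\qquad q_0=\beta(y)+\gamma(x).
\]
At each $w\in T\coloneqq[j]^2$, we have
\[
p(w)=0,\quad \partial_xp(w)\ne0,\quad q_0(w)=0,\quad\nabla q_0(w)=0,\quad\nabla^2q_0(w)\succ0 .
\]
Discs of radius less than $1/2$ centered in $T$ are disjoint and do not meet $S_{\eps_\nu}$. It suffices to find $4L^2$ such discs that contain local minimizers of $f_\nu$ for large $\nu$.

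\smallskip\noindent
\emph{Case I: $A_0\equiv0$.} At $w\in T$, the Taylor expansion of $f_0$ has no terms of degree below three. Since $f_0\ge0$, its cubic part vanishes, so $B_0(w)=0$. As $L<j$, this forces $B_0\equiv0$. Thus $f_0=C_0q_0^2$, and $C_0$ is nonzero at $j^2-Lj$ or more points of $T$. Each of them is an isolated zero of $f_0$. So a small disc around it contains a local minimizer of $f_\nu$ for large $\nu$.

\smallskip\noindent
\emph{Case II: $A_0\not\equiv0$.} Put $P_\nu=A_\nu p+B_\nu q_{\eps_\nu}$ and $D_\nu=A_\nu C_\nu-B_\nu^2$. Then
\begin{equation}\label{eq:square}
A_\nu f_\nu=P_\nu^2+D_\nu q_{\eps_\nu}^2 .
\end{equation}
Let $w\in T$ satisfy $A_0(w)\ne0$; such points exist because $L<j$. The quadratic part of $f_0$ at $w$ shows that $A_0(w)>0$. The limit of $P_\nu$ vanishes at $w$ with nonzero gradient. So there are $w_\nu\to w$ with $P_\nu(w_\nu)=0$. For large $\nu$, we have $f_\nu(w_\nu)>0$, and \eqref{eq:square} gives $D_\nu(w_\nu)>0$.

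In particular, $D_\nu\not\equiv0$. Write $D_\nu=\lambda_\nu E_\nu$, where $\lambda_\nu>0$ and $E_\nu$ has coefficient norm one. We may assume $E_\nu\to E_0\not\equiv0$. Since $\deg(A_0E_0)\le3L$, this product is nonzero at $j^2-3Lj=4L^2$ or more points $w\in T$. At such a point, $A_0(w)>0$ and $E_0(w)=\lim E_\nu(w_\nu)>0$. Take a small closed disc $U$ around $w$ such that $A_0,E_0>0$ on $U$ and $q_0>0$ on $\partial U$. By \eqref{eq:square}, for large $\nu$,
\[
f_\nu/\lambda_\nu\ge E_\nu q_{\eps_\nu}^2/A_\nu\quad\text{on } U,
\]
with equality at $w_\nu$. The right side stays bounded away from zero on $\partial U$, and it tends to zero at $w_\nu$. So $f_\nu$ has a local minimizer in the interior of $U$.
\end{proof}

\section{Conclusions}

Let $D(d)$ be the least number such that every finite set, in any dimension, with a loss function of degree at most $d$ has one of degree at most $D(d)$ without spurious minimizers. Corollary~\ref{cor:argmin} shows that $D(d)$ is finite. Together with Theorem~\ref{thm:factor}, it gives
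\[
45\lfloor d/44\rfloor<D(d)\le7d^2\qquad(d\ge2).
\]
In dimension $n\ge2$, the exponent $2$ improves to $n/(n-1)$, with a constant depending on $n$. For sets in a hyperplane, no increase is needed.

We do not know whether $D(d)=O(d)$, even in the plane, or whether Theorem~\ref{thm:main} extends to hypersurfaces. Our bounds concern degrees only. The formula \eqref{eq:f} requires one point of $S$, and we give no lower bounds for its parameters or for the sizes of the basins of attraction.

\end{document}
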